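# Out of Our Depth in C-RASP: Transformer Depth Is Computable Within a Factor of Two, and No Better

Claude

*Autonomous unpublished manuscript*

## Abstract

Deeper transformers are known to solve more problems than shallower ones, but given a problem, can we work out how many layers it needs? We answer this question for regular languages and for transformers that use fixed precision outside attention, which are equivalent to C-RASP layer by layer. First, we give an algorithm that takes any recognition, next-token prediction, or state-tracking task solvable at depth $k$ and produces a solution of depth $2k-1$. Second, we prove that the factor of two is optimal. For prediction and state tracking, no algorithm can tell depth at most $k$ from depth $2k-1$, for any $k\ge2$, so our algorithm cannot be improved by even one layer. For recognition, no algorithm can tell depth at most $k$ from depth $2k-2$, for any $k\ge3$. Thus, although membership of a regular language in C-RASP is decidable, membership in each level of its depth hierarchy from the third on is undecidable. Finally, we show that the size of the shallower solutions, when they exist, has no computable bound.

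## 1 Introduction

The depth of a transformer has to be chosen before training begins, and the choice limits what the model can express. Yang et al. (2025) showed that fixed-precision transformers of depth $k$ are equivalent to depth-$k$ programs of C-RASP (Yang and Chiang, 2024). They separated consecutive depths using regular languages, and found that trained transformers length-generalize on those languages at close to the predicted depth. Is there a general method for reading off the depth that a task requires?

| task | "depth $\le k$" can be told from | but cannot be told from |
|---|---|---|
| next-token prediction, state tracking ($k\ge2$) | depth $\ge 2k$ | depth $2k-1$ |
| recognition ($k\ge3$) | depth $\ge 2k$ | depth $2k-2$ |

*Figure 1: What an algorithm can determine about the depth of a task given by a finite automaton.*

For regular languages, there was reason to expect such a method. The until hierarchy of linear temporal logic was first proved strict (Etessami and Wilke, 1996) and then proved decidable at every level (Thérien and Wilke, 2001). For C-RASP, one can already decide whether *some* depth suffices (Yang et al., 2026b).

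We prove that **the depth of a regular language is uncomputable**. For every $k\ge3$, the regular languages recognized by depth-$k$ fixed-precision transformers have no effective characterization. On the other hand, **depth can be computed within a factor of two**, together with a solution achieving the computed depth, and **no smaller factor is possible**. For next-token prediction, the bounds match exactly (Figure 1).

We know of three closely related results. Yang et al. (2025) determined the depth of one family of languages, adapting a technique of Behle et al. (2009): choose a context that freezes the lowest counters, then remove them. Our lower bounds follow this pattern. Yang et al. (2026a) proved that emptiness of C-RASP programs is undecidable. Their input is a program, which can itself encode a Diophantine equation, whereas ours is only a finite automaton. Yang et al. (2026b) characterized the regular languages of C-RASP by wreath products of bounded counters. Our algorithm uses their idea that a counter is either bounded or can be made useless, and adds a comparison with the least possible depth.

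| | input | question | answer |
|---|---|---|---|
| Yang et al. (2025) | strings of $k$ alternating blocks | least depth | $k$ |
| Yang et al. (2026a) | a C-RASP program | emptiness | undecidable |
| Yang et al. (2026b) | any regular language | finiteness of depth | decidable |
| **This work** | **any regular language** | **least depth** | **uncomputable; best approximation factor 2** |

Few natural classes of regular languages are known to have undecidable membership. Some classes have been constructed for the purpose (Albert et al., 1992; Rhodes, 1999), and positive first-order logic is a natural example (Kuperberg, 2023). The encoding of computation by regular constraints and two levels of integer counting has a precedent in the rational subset problem for $\mathbb Z\wr\mathbb Z$ (Lohrey et al., 2015).

## 2 Preliminaries

Deterministic finite automata (DFAs) may have missing transitions. We write $A(w)$ for the state of $A$ after reading $w$, and $\operatorname{dom}A$ for the prefix-closed set of strings on which it is defined. A *component* is a strongly connected component. The expression $\mathbb I[\cdot]$ is $1$ if its argument is true and $0$ otherwise.

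### 2.1 Transformers and temporal logic with counting

We use the presentation of C-RASP as a temporal logic:
$$\phi ::= Q_\sigma \mid t_1<t_2 \mid \neg\phi_1 \mid \phi_1\wedge\phi_2 \qquad\qquad t ::= \#[\phi_1] \mid t_1+t_2 \mid 1 .$$
At position $i$ of $w$, the formula $Q_\sigma$ holds if $w_i=\sigma$, and $\#[\phi]$ is the number of positions $j\le i$ where $\phi$ holds. For nonempty $w$, we write $w\models\phi$ if $\phi$ holds at the last position. The *depth* of a formula is its nesting depth of $\#$, and $\text{C-RASP}_k$ consists of the formulas of depth at most $k$.

A *fixed-precision transformer* is a future-masked softmax transformer, without position encodings, that rounds all values except the sums inside attention. We need only the following fact about this model.

**Theorem 2.1** (Yang et al., 2025, Theorem 3.1). *Depth-$k$ formulas define exactly those languages $L$ for which some depth-$k$ fixed-precision transformer recognizes $\texttt{BOS}\cdot L$.*

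### 2.2 Tasks

**Definition 2.2.** A *task* is a partial function $F$ from $\Sigma^+$ to a finite set. A *solution* gives a formula $\phi_a$ for each output value $a$, such that $w\models\phi_a\iff F(w)=a$ for all $w\in\operatorname{dom}F$. We write $\mathrm{dp}(F)$ for the least depth of a solution, or $\infty$ if there is none.

We consider three kinds of *regular tasks*, each specified by a DFA.

- *Recognition* of a regular language $L$ is the total task $\mathrm{rec}_L(w)=\mathbb I[w\in L]$.
- *Next-token prediction*, $\mathrm{pred}_L$, is defined on the nonempty prefixes of strings of $L$. It outputs the set of symbols $\sigma$ such that $w\sigma$ is again such a prefix, together with $\texttt{EOS}$ if $w\in L$.
- *State tracking* for $A$ outputs $A(w)$ on nonempty $w\in\operatorname{dom}A$.

### 2.3 Cascades

It is convenient to view a formula as a machine.

**Definition 2.3.** A *cascade* $P$ of depth $k$ is a finite set of integer *counters*, each assigned to one of the layers $1,\dots,k$. Let $P_j(w)$ be the vector of *signs* $\mathbb I[c(w)>0]$ of the counters $c$ in layers at most $j$; thus $P_0(w)$ is empty. A counter $c$ in layer $j$ has an initial value $c(\epsilon)$ and an increment table $\delta_c$, and evolves by
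$$c(w\sigma)=c(w)+\delta_c(P_{j-1}(w),\sigma).$$
The cascade *observes* a partial function $O$ on $\Sigma^*$ if $O(w)$ is a function of $P_k(w)$ on $\operatorname{dom}O$. In this case $O$ is *$k$-observable*. A DFA $A$ is $k$-observable if $w\mapsto A(w)$ is.

Cascades can be run side by side, and an integer affine combination of counters in layers at most $k$ can be added as a counter in layer $k$. So any finite set of linear inequalities among such counters is $k$-observable. Also, a quantity whose increment is determined by the next symbol and a $k$-observable function is a counter in layer $k+1$. These facts remain true when everything is restricted to a prefix-closed set of strings.

**Lemma 2.4** (Normal form).

*(a) If $O$ is $k$-observable, then so is $w\mapsto O(wv)$, for any fixed $v$.*

*(b) $\mathrm{dp}(F)\le k$ if and only if $w\mapsto F(w\sigma)$ is $k$-observable for every $\sigma\in\Sigma$. Both translations are effective.*

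*Proof.* See Appendix A.1. ∎

**Lemma 2.5.** *The task $\mathrm{rec}_L$ has the same depth as tracking the minimal complete DFA of $L$. For $L\neq\emptyset$, the task $\mathrm{pred}_L$ has the same depth as tracking that DFA with its dead state, if any, removed.*

*Proof.* See Appendix A.2. ∎

### 2.4 Cropping and compactness

The first lemma lets us push many counters away from zero at once.

**Lemma 2.6** (Cropping).

*(a) Given finitely many nonzero homomorphisms from a monoid to $(\mathbb Z,+)$, there is an element on which all of them are nonzero.*

*(b) Let $a_1,\dots,a_s$ be integers, let $b_1,\dots,b_s$ be nonzero integers, and let $R\in\mathbb N$. There is an integer $t$ with $0\le t\le s(2R+1)$ such that $|a_i+tb_i|>R$ for all $i$.*

*Proof.* (a) If $x$ works for all but the last homomorphism and $y$ works for the last, then $x^ny$ works for all of them when $n$ is large. (b) Each $i$ excludes at most $2R+1$ values of $t$. ∎

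It will matter that the bound on $t$ does not depend on the $a_i$. A counter that has been pushed away from zero keeps its sign only for a limited time. The second lemma removes that limit.

**Lemma 2.7** (Compactness). *Let $O$ have finite range. Suppose that, for every $M$, its restriction to strings of length at most $M$ is observed by a depth-$k$ cascade. If the number of counters and the absolute values of the increments are bounded independently of $M$, then $O$ is $k$-observable.*

*Proof.* Pass to an infinite sequence of values of $M$ along which the cascades and their output maps differ only in the initial values, and each initial value is constant or tends to $+\infty$ or to $-\infty$. Replace each counter whose initial value diverges by a constant counter of the corresponding sign. For any fixed $w$ and sufficiently large $M$ in the sequence, the new cascade and the $M$th cascade have the same signs on every prefix of $w$, by induction on the prefix. So the new cascade observes $O$. ∎

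## 3 Approximating Depth

By Lemma 2.5, it suffices to consider tracking a DFA $A$.

### 3.1 Intuition

Consider a counter in the first layer of a cascade that tracks $A$. If some available cycle of $A$ changes the counter, we can repeat that cycle until its sign carries no information. Otherwise the counter is bounded, and it is a linear combination of counters that we can compute from $A$ alone.

We therefore replace the unknown first layer by a known finite automaton, which stores these counters until they overflow. We then repeat the construction for the next layer. Simulating each replacement takes two layers: one to count and one to remember overflows. The last layer can be found exactly, for a total of $2(k-1)+1$.

### 3.2 Replacing layers by automata

For a path $v$ in an automaton, let $\Psi(v)$ be the vector that counts the uses of each transition.

**Definition 3.1.** We define complete DFAs $G_0,G_1,\dots$ over $\Sigma$. The automaton $G_0$ has one state. Given $G_j$, let $n$ be the number of states of the product $G_j\times A$.

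For a component $S$ of $G_j$, let $E_S$ be the set of transitions with both ends in $S$. For each nonempty set $Z$ of states of $G_j\times A$ whose first coordinates lie in $S$:

- let $V_Z\subseteq\mathbb Q^{E_S}$ be spanned by the vectors $\Psi$ of the simple cycles of $G_j\times A$ that meet $Z$, projected to $G_j$;
- let $\Lambda_Z$ be a finite set of integer linear functionals spanning those that vanish on $V_Z$.

Extend each functional $\lambda$ by zero outside $E_S$, and write $\lambda(w)$ for its value on the run of $G_j$ on $w$. Let $N$ be $n$ times a bound on the absolute values of all coefficients of these functionals.

The state $G_{j+1}(w)$ consists of $G_j(w)$ and one entry for each $\lambda$ in each $\Lambda_Z$. The entry is "overflow" if $|\lambda(x)|>N$ for some prefix $x$ of $w$, and is $\lambda(w)$ otherwise.

Each $G_j$ is computable from $A$ and is effectively $2j$-observable. Indeed, if $G_j$ is $2j$-observable, then $\lambda(w)$ is a counter in layer $2j+1$, and the number of proper prefixes with $|\lambda|>N$ is a counter in layer $2j+2$.

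The automaton $G_j$ can stand in for the first $j$ layers of *every* cascade, in the following sense.

**Lemma 3.2** (Replacement Lemma). *Let $P$ be a cascade, $u\in\operatorname{dom}A$, and $j,M\in\mathbb N$. There are a string $u'$ with $A(u')=A(u)$ and a map $\theta$ such that*
$$P_j(u'v)=\theta(G_j(uv))$$
*whenever $|v|\le M$ and $G_j(uv)$ lies in the component of $G_j(u)$.*

*Proof.* See Appendix B.1. ∎

### 3.3 Properties of depth 1

A set is *polyhedral* if it is a Boolean combination of rational half-spaces. A partial function is $1$-observable exactly when polyhedral sets of symbol counts determine its value. A set is *semilinear* if it is a finite union of sets $a+\mathbb Nb_1+\dots+\mathbb Nb_s$ in $\mathbb Z^d$. The symbol counts of a regular language form an effectively semilinear set (Parikh, 1966).

**Lemma 3.3** (Polyhedral separation). *Given semilinear sets $X$ and $Y$, one can decide whether some polyhedral set contains $X$ and is disjoint from $Y$, and compute one if so.*

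*Proof.* See Appendix B.2. ∎

### 3.4 The algorithm

**Theorem 3.4.** *There is an algorithm that, given a regular task $F$ and $k\ge1$, either correctly reports that $\mathrm{dp}(F)>k$ or outputs a solution of depth at most $2k-1$.*

*Proof.* Let $F$ be the tracking task for $A$, and let $G=G_{k-1}$. Consider a reachable state $(g,q)$ of $G\times A$, and a transition $e=(g',\sigma)$ of $G$ whose source $g'$ lies in the component $S$ of $g$. For each state $r$ of $A$, define
$$X_{g,q,e}(r)=\{\Psi(v) : v\text{ is a path of }G\text{ from }g\text{ to }g',\text{ and the label of }ve\text{ takes }A\text{ from }q\text{ to }r\}.$$
These sets are effectively semilinear. Using Lemma 3.3, the algorithm tests the following condition.

> $(*)$ For every $(g,q,e)$, the sets $X_{g,q,e}(r)$ are pairwise separable by polyhedral sets.

*If $\mathrm{dp}(F)\le k$, then $(*)$ holds.* Fix $(g,q,e)$ and a string $u$ reaching $(g,q)$. By Lemma 2.4, some depth-$k$ cascade $P$ observes $w\mapsto A(w\sigma)$. View paths from $g$ to $g'$ as strings over $E_S$, and let $O(v)$ be the state reached from $q$ on the label of $ve$, when there is one.

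Given $M$, take $u'$ and $\theta$ from Lemma 3.2 with $j=k-1$. After $u'$, read the label of such a path $v$ with $|v|\le M$. The final value of $P_{k-1}$ is $\theta(g')$, and each increment of a counter in layer $k$ depends only on the transition of $G$ being taken. So on these paths, $O$ is observed by a depth-1 cascade over $E_S$, with no more counters and no larger increments than $P$. By Lemma 2.7, $O$ is $1$-observable, which gives the required separators.

*If $(*)$ holds, we can construct a solution.* Let $w\sigma\in\operatorname{dom}A$. Factor the run of $G$ on $w\sigma$ as
$$v_0e_1v_1\cdots e_sv_se_{s+1},$$
where $e_1,\dots,e_s$ are the transitions that change component while $w$ is read, and $e_{s+1}=(G(w),\sigma)$.

Since $G$ is $(2k-2)$-observable, the number of uses of each transition on $w$ is a counter in layer $2k-1$. The signs of these counters determine $e_1,\dots,e_s$, whose order is forced by the order of the components. No component is entered twice, so each $\Psi(v_i)$ is a subvector of these counters.

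Suppose we know the state $(g,q)$ of $G\times A$ before $v_i$. Applying the separators for $(g,q,e_{i+1})$ to $\Psi(v_i)$ then gives the state after $e_{i+1}$. Starting from the initial state, we obtain $A(w\sigma)$ from $G(w)$ and finitely many linear inequalities in the counters. Lemma 2.4 turns this cascade into formulas of depth at most $2k-1$. ∎

Running the algorithm for $k=1,2,\dots$ finds a solution of depth at most $2d-1$ for any regular task of finite depth $d\ge1$, without knowing $d$. Taking $k=1$ shows that $\mathrm{dp}(F)\le1$ is decidable.

## 4 Undecidability

We now construct a *wrapper* that can be placed around any DFA. It costs at most one extra layer if a given computation halts, and two if it does not. Nesting the wrapper gives the factor of two.

### 4.1 Intuition

The wrapper places the input of an automaton $B$ after a preamble that may contain the same symbols. Two layers can find where the preamble ends, so two extra layers always suffice. To manage with one, the second layer must count the symbols meant for $B$ *without knowing whether the preamble has ended*. Its increments must cancel out over the preamble.

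We design the wrapper so that such a counter amounts to a function of a natural number with three properties. It is constant along the orbits of a given increasing map, it distinguishes two given orbits, and it is eventually affine. The last property arises because the first layer makes only finitely many comparisons. If the orbits are finite, the indicator of a finite set works. If they are infinite, no such function exists.

### 4.2 Encoding computation

A finite list of positive fractions defines a partial map $f$: multiply $n$ by the first fraction that gives an integer. Say that $n_0\ge1$ *halts* if iterating $f$ from $n_0$ reaches a number where $f$ is undefined. There is a fixed list for which halting is undecidable (Conway, 1987).

Multiply every fraction in this list by a prime larger than all the denominators. Factors coprime to the denominators do not affect which fraction applies, so halting is unchanged, and now every fraction exceeds $1$. Let $m$ be the product of the denominators. There are a set $\mathcal R\subseteq\{0,\dots,m-1\}$ and rationals $a_r>1$ such that, for all $n\in\mathbb Z$,
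$$f(n)=a_rn\quad\text{if } n\equiv r\pmod m\text{ with }r\in\mathcal R,$$
and $f(n)$ is undefined otherwise. Both $a_rm$ and $a_rr$ are integers.

Fix $n_0$ and an alphabet $\Gamma$. Choose distinct primes $\pi_\gamma$, for $\gamma\in\Gamma$, that divide neither $n_0$ nor any numerator or denominator, and put $n_\gamma=\pi_\gamma n_0$. Let $D_\gamma$ be the connected component of $n_\gamma$ in the undirected graph on $\mathbb Z$ with edges $\{n,f(n)\}$.

**Lemma 4.1.** *The sets $D_\gamma$ are pairwise disjoint and do not contain $n_0$. If $n_0$ halts, they are finite. Otherwise, the orbits of $n_0$ and of every $n_\gamma$ tend to infinity.*

*Proof.* The map $f$ preserves the sign of $n$ and the exponent of each $\pi_\gamma$, which gives the first claim. The orbit of $n_\gamma$ is $\pi_\gamma$ times that of $n_0$, and both are strictly increasing. If the orbit of $n_\gamma$ ends at $n_*$, then so does the orbit of every element of $D_\gamma$, and hence $D_\gamma\subseteq[1,n_*]$. ∎

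Next we define a directed multigraph $H$ with vertices $p$ and $q_r,q'_r$ for $r\in\mathcal R$. Each edge adds a vector to a register $z=(z_1,z_2)\in\mathbb Z^2$.

| edge | from, to | vector | guard |
|---|---|---|---|
| $\mathsf{enter}_r$ | $p\to q_r$ | $(-r,0)$ | $z_2=0$ |
| $\mathsf{div}_r$ | $q_r\to q_r$ | $(-m,1)$ | true |
| $\mathsf{turn}_r$ | $q_r\to q'_r$ | $(0,0)$ | $z_1=0$ |
| $\mathsf{mul}_r$ | $q'_r\to q'_r$ | $(a_rm,-1)$ | true |
| $\mathsf{exit}_r$ | $q'_r\to p$ | $(a_rr,0)$ | $z_2=0$ |
| *tick* $\gamma$, for $\gamma\in\Gamma$ | $p\to p$ | $(n_0-n_\gamma,0)$ | $z=(n_\gamma,0)$ |
| $\mathsf{slip}_\pm$ | $p\to p$ | $(\pm1,0)$ | false |

In addition, there is a *free edge* for each ordered pair of vertices, equal or not, and each vector in $\{(0,0),(\pm1,0),(0,\pm1)\}$.

A *place* is a pair consisting of a vertex and a register value. We abbreviate the place $(p,(n,0))$ by $\langle n\rangle$. A *step* is the use of an edge at a particular place. Guards do not prevent steps. We call a step *honest* if its edge is not free and its guard holds before the step.

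**Lemma 4.2.**

*(a) If $n\ge1$ and $f(n)$ is defined, some path of honest steps without ticks leads from $\langle n\rangle$ to $\langle f(n)\rangle$.*

*(b) If $n_0$ halts, then for each $\gamma$ there is a set $C_\gamma$ of places, polyhedral at each vertex, that no honest step other than a tick enters or leaves. It contains $\langle n_\gamma\rangle$, but neither $\langle n_0\rangle$ nor any $\langle n_{\gamma'}\rangle$ with $\gamma'\ne\gamma$.*

*Proof.* (a) For $n=mt+r$, use $\mathsf{enter}_r\,\mathsf{div}_r^t\,\mathsf{turn}_r\,\mathsf{mul}_r^t\,\mathsf{exit}_r$.

(b) Assign values to places by
$$\mathrm{val}\langle n\rangle=n,\qquad \mathrm{val}(q_r,z)=z_1+mz_2+r,\qquad \mathrm{val}(q'_r,z)=z_1+a_r(mz_2+r).$$
The other places at $p$ have no value. An honest $\mathsf{turn}$ step changes the value from some $n$ to $f(n)$, and every other honest step except a tick preserves it. Take $C_\gamma=\mathrm{val}^{-1}(D_\gamma)$ and apply Lemma 4.1. ∎

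### 4.3 The wrapper

A DFA cannot store the register. It can, however, keep one coordinate fixed for a while, and this is how the wrapper controls the guards.

**Definition 4.3.** Let $B$ be a DFA over $\Gamma$. Its *wrapper* $\widehat B$ is a DFA whose alphabet $\Sigma\supset\Gamma$ consists of the edges of $H$ and three more symbols ${\uparrow},{\downarrow},\diamond$. Its state holds:

- a *phase* and a *height*, both in $\{0,\dots,4\}$ and initially $0$;
- a vertex of $H$, initially $p$;
- a state of $B$, initially the start state;
- in phase 0 only, the register $z\in[-\beta,\beta]^2$, initially $(0,0)$.

Here $\beta$ bounds all the $n_\gamma$ and the absolute values of all coordinates of edge vectors. The transitions are as follows.

1. The symbols $\uparrow$ and $\downarrow$ change the height by $\pm1$, within its range.
2. At height $0$, the symbol $\diamond$ does nothing. At height $y>0$, it is allowed only in phase $y-1$, and it starts phase $y$. Starting phase 1 also requires $z=(0,0)$.
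3. An edge must leave the current vertex, and it moves to its target.
4. In phase 0, the register must stay in its range. Subject to this, all edges are allowed at positive heights, while only free edges and honest ticks are allowed at height $0$.
5. In later phases, edges are allowed only at height $0$, according to the table below.
6. In phase 4 only, each tick $\gamma$ is also read by $B$. It is disallowed if $B$ has no such transition.

| phase | free edges allowed | other edges allowed |
|---|---|---|
| 1 | those that preserve $z_1$ | $\mathsf{turn}_r$ |
| 2 | those that preserve $z_2$ | $\mathsf{enter}_r$, $\mathsf{exit}_r$ |
| 3 | all | $\mathsf{div}_r$, $\mathsf{mul}_r$ |
| 4 | none | all |

A state is accepting if its phase is 4 and its state of $B$ is accepting.

In every phase, we use $z$ for the sum of the vectors of the edges read so far. We write $\mathrm{out}(w)\in\Gamma^*$ for the sequence of ticks that $w$ contains in phase 4.

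Call height $0$ and place $\langle0\rangle$ *home*. Let $U$ be the set of strings $u\in\operatorname{dom}\widehat B$ that end at home in phase 4 and have $\mathrm{out}(u)=\epsilon$. Define a homomorphism $h\colon\Gamma^*\to\Sigma^*$ by
$$h(\gamma)=\mathsf{slip}_+^{\,n_\gamma}\;\gamma\;\mathsf{slip}_-^{\,n_0}.$$
The string $h(\gamma)$ leads from home to home, and its tick is honest. For all $u\in U$ and $w\in\Gamma^*$,
$$uh(w)\in\operatorname{dom}\widehat B\iff w\in\operatorname{dom}B,\qquad\quad \widehat B\text{ accepts }uh(w)\iff B\text{ accepts }w.\tag{1}$$

### 4.4 Lifting and reduction lemmas

**Lemma 4.4** (Lifting Lemma). *Let $B$ be $k$-observable, with $k\ge1$. Then $\widehat B$ is $(k+2)$-observable. If $n_0$ halts, then $\widehat B$ is $(k+1)$-observable.*

*Proof.* See Appendix C.1. ∎

**Lemma 4.5** (Reduction Lemma). *Suppose that $n_0$ does not halt. Let $F$ and $\widehat F$ be tasks over $\Gamma$ and $\Sigma$, and let $g$ be a map such that $F(w)=g(\widehat F(uh(w)))$ for all $u\in U$ and $w\in\operatorname{dom}F$. For every $k\ge0$, if $\mathrm{dp}(\widehat F)\le k+2$, then $\mathrm{dp}(F)\le k$.*

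*Proof.* See Appendix C.2. ∎

### 4.5 Non-computability results

**Theorem 4.6.** *Given $k\ge2$ and $n_0$, one can compute a DFA for a language $L$, over an alphabet depending only on $k$, such that:*

- *if $n_0$ halts, then $\mathrm{dp}(\mathrm{pred}_L)\le k$ and $\mathrm{dp}(\mathrm{rec}_L)\le k+1$;*
- *otherwise, $\mathrm{dp}(\mathrm{pred}_L)=2k-1$ and $\mathrm{dp}(\mathrm{rec}_L)=2k$.*

*Proof.* Let $B_1$ be the two-state DFA for $\{b,c\}^*\{a,c\}^*$, which records whether an $a$ has occurred and disallows $b$ afterwards. Let $B_{i+1}=\widehat{B_i}$, using fresh symbols for everything except the ticks. Let $L_i$ be the language of $B_i$, and take $L=L_k$.

Every string in $\operatorname{dom}B_i$ extends to a string of $L_i$, by induction on $i$. In a wrapper, we can return the register to zero if still in phase 0, advance to phase 4, descend to height $0$, return to $p$ by $\mathsf{turn}$ and $\mathsf{exit}$ edges, and read suitable ticks. Hence $\mathrm{pred}_{L_i}(w)$ is a function of $B_i(w)$.

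*Upper bounds.* The automaton $B_1$ is $1$-observable. By Lemma 4.4, $B_k$ is $d$-observable, where $d=k$ if $n_0$ halts and $d=2k-1$ otherwise. So $\mathrm{dp}(\mathrm{pred}_L)\le d$.

For recognition, add a counter in layer $d+1$ that increases whenever the observed state has no transition on the next symbol. The observed state is correct until this first happens, so the counter is zero exactly on $\operatorname{dom}B_k$. Thus $\mathrm{dp}(\mathrm{rec}_L)\le d+1$.

*Lower bounds.* Suppose that $n_0$ does not halt. The strings $ac$ and $cc$ end in the same symbol but require different predictions, so $\mathrm{dp}(\mathrm{pred}_{L_1})\ge1$. Also, $bac\in L_1$ and $abc\notin L_1$, while no depth-1 cascade distinguishes $ba$ from $ab$. So $\mathrm{dp}(\mathrm{rec}_{L_1})\ge2$. By (1),
$$\mathrm{rec}_{L_i}(w)=\mathrm{rec}_{L_{i+1}}(uh(w)),\qquad \mathrm{pred}_{L_i}(w)=\mathrm{pred}_{L_{i+1}}(uh(w))\cap(\Gamma\cup\{\texttt{EOS}\}),$$
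where $\Gamma$ is the alphabet of $B_i$. By Lemma 4.5, each of the $k-1$ wrappers raises both depths by at least $2$. ∎

By Lemma 2.5, the statements about prediction also hold for state tracking. Theorems 3.4 and 4.6 together give Figure 1 and the following.

**Corollary 4.7.** *For every fixed $k\ge3$, it is undecidable whether a given regular language is definable in $\text{C-RASP}_k$, or equivalently, recognizable by a depth-$k$ fixed-precision transformer. For prediction and state tracking, depth at most $k$ is decidable for $k=1$ and undecidable for every $k\ge2$.*

**Corollary 4.8.** *For each of the three kinds of regular tasks, finite depth can be approximated within a factor of $2$. For no constants $\varepsilon>0$ and $C$ is there an algorithm that, on every such task of finite depth $d$, outputs a number between $d$ and $(2-\varepsilon)d+C$.*

*Proof.* The first claim follows from Theorem 3.4; depth $0$ just means that the output depends only on the last symbol, which is easy to check. For the second, we may assume $\varepsilon<1$. Choose $k$ with $(2-\varepsilon)(k+1)+C<2k-1$. The algorithm would distinguish the two cases of Theorem 4.6. ∎

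For a fixed alphabet and $k$, the solutions produced by Theorem 3.4 have size bounded by a computable function of the number of states. This fails at smaller depths, by an argument in the style of Hartmanis (1980).

**Corollary 4.9.** *Fix $k\ge2$ and the alphabet of Theorem 4.6. There is no computable function $s$ such that every $n$-state prediction task of depth at most $k$ has a solution of depth at most $2k-2$ and size at most $s(n)$. The same holds for recognition tasks of depth at most $k+1$ and solutions of depth at most $2k-1$.*

*Proof.* Suppose $s$ exists, and take $L$ from Theorem 4.6. Then $n_0$ fails to halt exactly when each of the finitely many candidate solutions of the stated depth and size is wrong on some string. This condition is recursively enumerable. So is halting, which would therefore be decidable. ∎

Finally, Yang et al. (2025) model position encodings by extending the logic with a previous-position operator $\mathbf Y$ and modular position predicates $\mathsf{MOD}$.

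**Corollary 4.10.** *For every fixed $k\ge3$, it is undecidable whether a given regular language is definable at depth $k$ in C-RASP extended with $\mathbf Y$ and $\mathsf{MOD}$.*

*Proof.* Add a symbol $e$ that loops at every state of the DFAs in Theorem 4.6. The upper bounds persist, because counters can ignore $e$. For any formula $\phi$ of the extended logic, Lemma F.2 of Yang et al. (2025) gives an integer $x\geq1$ and a C-RASP formula $\phi'$ of no greater depth such that $w\models\phi'$ if and only if $e^xw_1e^{x-1}\cdots w_ne^{x-1}\models\phi$. So the lower bound for recognition also persists. ∎

## 5 Limitations

Our results concern exact solutions at all input lengths, in the future-masked fixed-precision model of Theorem 2.1. We report no experiments and make no claim about what training finds. The algorithm of Theorem 3.4 is far from efficient, and the hard languages use large alphabets.

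For recognition, two questions remain open. We do not know whether depth at most $2$ is decidable, or whether depth at most $k$ can be told from depth $2k-1$. Neither question affects the optimal factor of two.

## 6 Conclusion

The strictness of the C-RASP depth hierarchy raises the question of which regular languages lie at each level. We have shown that, from the third level on, there is no effective answer. We have also determined how close an algorithm can come: a next-token prediction task solvable with $k$ layers can always be compiled into $2k-1$ layers, and no compiler for all solvable tasks can guarantee fewer. Future work could ask whether the factor of two can be achieved efficiently, and what the corresponding factor is when attention is not masked.

## A Logic Preliminaries

### A.1 Proof of Lemma 2.4 (Normal form)

(a) It suffices to treat a single symbol $\sigma$. The sign of $c(w\sigma)$ is determined by $P_k(w)$ and the finitely many tests $c(w)+d>0$, where $d$ ranges over the values of $\delta_c$.

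(b) We first show, by induction on $\phi$, that $w\mapsto\mathbb I[w\sigma\models\phi]$ is $k$-observable when $\phi$ has depth at most $k$. Only comparisons need an argument. For a subformula $\psi$ of depth less than $k$, let $N_\psi(w)$ be the number of positions of $w$ that satisfy $\psi$. By induction, $N_\psi$ is a counter in layer $k$. At the end of $w\sigma$, the term $\#[\psi]$ has value $N_\psi(w)+\mathbb I[w\sigma\models\psi]$. So a comparison is determined by these indicator bits and finitely many linear inequalities in the $N_\psi(w)$.

Conversely, for each counter $c$ in layer $j$ of a cascade $P$, we construct a formula of depth at most $j$ that holds at position $i$ exactly when $c(w_1\cdots w_{i-1})>0$. By induction, there are formulas $\chi_{s,\sigma}$ of depth at most $j-1$ stating that $P_{j-1}(w_1\cdots w_{i-1})=s$ and $w_i=\sigma$. At position $i$,
$$c(w_1\cdots w_{i-1})=c(\epsilon)+\sum_{s,\sigma}\delta_c(s,\sigma)\bigl(\#[\chi_{s,\sigma}]-\mathbb I[\chi_{s,\sigma}]\bigr).$$
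Exactly one $\chi_{s,\sigma}$ holds at $i$, and a case distinction on which one gives the formula. Boolean combinations of these formulas and the $Q_\sigma$ solve $F$. ∎

### A.2 Proof of Lemma 2.5

In both cases, the state determines the output of the task $F$. Conversely, let $\widetilde F$ be the total function given by the truth values of a depth-$k$ solution, and let $n$ be the number of states of the minimal complete DFA. By Lemma 2.4, for each $\sigma$, the tuple of values $\widetilde F(w\sigma v)$ with $|v|\le n$ is a $k$-observable function of $w$.

If $w\sigma\in\operatorname{dom}F$, this tuple determines which of the strings $w\sigma v$ belong to $L$. For recognition, this is immediate. For prediction, we determine by induction on $|v|$ which of them lie in $\operatorname{dom}F$, and read the $\texttt{EOS}$ output on those. Distinct states of the minimal DFA are distinguished by a suffix of length at most $n$, so the tuple determines the state after $w\sigma$. ∎

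## B Approximating Depth

### B.1 Proof of Lemma 3.2 (Replacement Lemma)

We use induction on $j$. For $j=0$, take $u'=u$. Assume the lemma for $j$, and fix $u$ and $M$. Call $v$ *admissible* if $|v|\le M$ and $G_{j+1}(uv)$ lies in the component of $G_{j+1}(u)$.

Let $S$ be the component of $G_j(u)$. Write $u=u_0u_1$, where $u_0$ is the shortest prefix with $G_j(u_0)\in S$. Let $Z$ be the set of states of $G_j\times A$ visited from the end of $u_0$ to the end of $u$, inclusive.

*The functionals in $\Lambda_Z$ do not overflow.* They vanish on all prefixes of $u_0$. The subsequent run on any prefix of $u_1$ decomposes into simple cycles that meet $Z$ and a simple path. So $|\lambda|\le N$ on all prefixes of $u$, for every $\lambda\in\Lambda_Z$.

Overflow is irreversible, so an admissible $v$ causes no new overflow. It also keeps $G_j$ in $S$. Write $\Psi(v)$ for the transition counts of $G_j$ as it reads $v$ after $u$. Then $G_{j+1}(uv)$ determines $\lambda(\Psi(v))$ for every $\lambda\in\Lambda_Z$, and hence for every functional $\lambda$ that vanishes on $V_Z$.

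*Choosing cycles.* For each counter $c$ in layer $j+1$, and each map $\theta$ from states of $G_j$ to sign vectors of the first $j$ layers, define a functional on $\mathbb Q^{E_S}$ by
$$\lambda_{c,\theta}(g,\sigma)=\delta_c(\theta(g),\sigma).$$
There are finitely many such functionals. By Lemma 2.6(a), there is a multiset of simple cycles meeting $Z$ whose total count vector $\omega$ satisfies $\lambda_{c,\theta}(\omega)\ne0$ whenever $\lambda_{c,\theta}$ does not vanish on $V_Z$.

Obtain $u_1^{(t)}$ from $u_1$ by inserting $t$ copies of each cycle in the multiset at a visit to one of its states. This does not change the state of $G_j\times A$ that is reached.

*Applying the induction hypothesis.* Let $s$ be the number of counters of $P$, let $R$ be $M$ times its largest absolute increment, and put $T=s(2R+1)$. Apply the induction hypothesis to $u_0$ with length bound $|u_1^{(T)}|+M$, obtaining $u_0'$ and $\theta$. For every $t\le T$ and admissible $v$, it applies to all prefixes of $u_1^{(t)}v$. Therefore
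$$P_j(u_0'u_1^{(t)}v)=\theta(G_j(uv)),$$
and each counter $c$ in layer $j+1$ satisfies
$$c(u_0'u_1^{(t)}v)=c(u_0'u_1)+t\,\lambda_{c,\theta}(\omega)+\lambda_{c,\theta}(\Psi(v)).$$

By Lemma 2.6(b), choose $t\le T$ so that the sum of the first two terms exceeds $R$ in absolute value whenever $\lambda_{c,\theta}$ does not vanish on $V_Z$. For those counters, the sign does not depend on $v$. For the remaining counters, $G_{j+1}(uv)$ determines the last term, and hence the sign. So $u'=u_0'u_1^{(t)}$ has the required properties. ∎

### B.2 Proof of Lemma 3.3 (Polyhedral separation)

Polyhedral sets are closed under finite unions and intersections, so it suffices to treat $X=a+\mathcal M$ and $Y=a'+\mathcal M'$, where $\mathcal M,\mathcal M'$ are finitely generated submonoids of $\mathbb Z^d$. Let $K,K'$ be the rational cones they generate, and let $W$ be the linear span of $K\cap K'$. We claim that $X$ and $Y$ are separable exactly when no $x\in X$ and $y\in Y$ satisfy $x-y\in W$. This condition can be decided by integer programming.

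Suppose $x-y\in W$, and consider finitely many half-spaces with integer normals. Every vector of $K\cap K'$ has a positive multiple in $\mathcal M\cap\mathcal M'$, so this monoid spans $W$. By Lemma 2.6(a), it contains a vector $\omega$ on which every normal that does not vanish on $W$ is nonzero. For large $t$, the points $x+t\omega\in X$ and $y+t\omega\in Y$ lie in the same half-spaces. So there is no separator.

Now suppose that no coset of $W$ meets both $X$ and $Y$. We have $(K+W)\cap(K'+W)=W$. Indeed, if $\kappa\in K$ and $\kappa'\in K'$ differ by an element of $W$, then $\kappa+b=\kappa'+b'$ for some $b,b'\in K\cap K'$. This common vector lies in $K\cap K'$, so $\kappa\in W$.

It follows that the polyhedron $(a+K+W)\cap(a'+K'+W)$ is empty or has recession cone $W$. It is therefore bounded modulo $W$, and its integer points lie in finitely many cosets of $W$. Remove from $a+K+W$ those of these cosets that meet $Y$. The result is polyhedral, contains $X$, and is disjoint from $Y$. All these operations on rational polyhedra are effective (Schrijver, 1986). ∎

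## C Undecidability

### C.1 Proof of Lemma 4.4 (Lifting Lemma)

We work on $\operatorname{dom}\widehat B$. The height, $z_1$, and $z_2$ are counters in layer 1. So is the indicator that the current vertex is $v$: it equals $\mathbb I[v=p]$, plus the number of edges read into $v$, minus the number read out of $v$. The phase is the number of $\diamond$ symbols read at positive height, which is a counter in layer 2.

It remains to observe $B(\mathrm{out}(w))$. Let $P$ be a depth-$k$ cascade that observes $B$. For a counter $c$ in layer $j$, the increment of $c\circ\mathrm{out}$ is determined by the next symbol, the phase, and $P_{j-1}\circ\mathrm{out}$. Consequently,
$$\text{if }P_{j-1}\circ\mathrm{out}\text{ is }d\text{-observable with }d\ge2,\text{ then }P_j\circ\mathrm{out}\text{ is }(d+1)\text{-observable.}\tag{2}$$
Starting from $P_0$ with $d=2$ proves the first claim. For the second, assume that $n_0$ halts. By (2), it suffices to show that $P_1\circ\mathrm{out}$ is $2$-observable.

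Before phase 4 we have $\mathrm{out}(w)=\epsilon$, so consider a string $w$ ending in phase 4. Call it *aligned* if $z_2=0$ when phase 2 starts. This property is $2$-observable, since exactly one $\diamond$ is read at height 2.

Fix $\gamma$. For each of the two sets $C=C_\gamma$ (from Lemma 4.2) and $C=\{\langle n_\gamma\rangle\}$, define a counter $N_C$ with initial value $0$. When a non-free edge $e$ is read at height $0$, moving from place $\xi$ to place $\xi'$, the increment is
$$\mathbb I[\xi'\in C]-\mathbb I[\xi\in C]+\mathbb I[e=\gamma].$$
All other increments are zero. Because $C$ is polyhedral at each vertex, $N_C$ is a counter in layer 2.

Use $C=C_\gamma$ if $w$ is aligned, and $C=\{\langle n_\gamma\rangle\}$ otherwise. We claim that all increments before phase 4 are zero.

- In phase 0, the only non-free steps at height $0$ are honest ticks. Such a tick ends outside $C$, and starts inside $C$ exactly when it is $\gamma$. Its increment is zero.
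- If $w$ is aligned, all non-free steps in phases 1–3 are honest, because $z_1=0$ throughout phase 1 and $z_2=0$ throughout phase 2. None of them is a tick, so none enters or leaves $C_\gamma$.
- If $w$ is not aligned, no non-free step in phases 1–3 starts or ends at $\langle n_\gamma\rangle$. The only such steps that touch $p$ occur in phase 2, where $z_2\ne0$.

In phase 4, every edge is non-free and is read at height $0$, so the increments telescope. If $\xi_{\mathrm{start}}$ is the place where phase 4 starts and $\xi_{\mathrm{now}}$ is the current place, then the number of $\gamma$'s in $\mathrm{out}(w)$ is
$$N_C(w)-\mathbb I[\xi_{\mathrm{now}}\in C]+\mathbb I[\xi_{\mathrm{start}}\in C].$$
The first indicator is $1$-observable. The second is $2$-observable, since exactly one $\diamond$ is read at height 4.

A counter in layer 1 of $P$ is an affine combination of symbol counts. Its value on $\mathrm{out}(w)$ therefore equals one of finitely many counters in layer 2, and which one is $2$-observable. So its sign is $2$-observable. ∎

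### C.2 Proof of Lemma 4.5 (Reduction Lemma)

Fix $\gamma_0\in\Gamma$. By Lemma 2.4, some cascade $P$ of depth $k+2$ observes $x\mapsto\widehat F(xh(\gamma_0))$. So $F(w\gamma_0)$, where defined, is a fixed function of $P_{k+2}(uh(w))$ for all $u\in U$. It suffices to show that $w\mapsto F(w\gamma_0)$ is $k$-observable.

A *walk* is a string that, started at home, obeys rules 1 and 3 of Definition 4.3. Its *configuration* is the height and place at which it ends. A *loop* is a walk that ends at home.

**Step 1: The first layer sees only the configuration.**

Let $J_{vv'}$ be the free edge from $v$ to $v'$ with zero vector. For $d\in\mathbb Z^2$, let $\mathrm{ret}(d)$ be a shortest sequence of free edges from $p$ to $p$ with total vector $-d$. The *basic loops* are $\diamond$, ${\uparrow}{\downarrow}$, and
$${\uparrow}\;J_{pv}\;e\;J_{v'p}\;\mathrm{ret}(d)\;{\downarrow}$$
for each edge $e\colon v\to v'$ with vector $d$. All of them can be read in phase 0.

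The increments of a counter in layer 1 define a homomorphism $\lambda\colon\Sigma^*\to\mathbb Z$. Suppose that $\lambda$ vanishes on all basic loops. Then $\lambda(\diamond)=0$ and $\lambda({\downarrow})=-\lambda({\uparrow})$. Moreover:

- taking $e=J_{pp}$ gives $\lambda(J_{pp})=0$;
- taking $e=J_{pv}$ gives $\lambda(J_{vp})=-\lambda(J_{pv})$;
- taking $e$ to be a free unit edge from $p$ to $p$ shows that opposite such edges have opposite values, so $\eta(d)=-\lambda(\mathrm{ret}(d))$ is linear in $d$.

Hence every edge satisfies $\lambda(e)=\lambda(J_{pv'})-\lambda(J_{pv})+\eta(d)$. On a walk ending at height $y$ and place $(v,z)$, the value of $\lambda$ is therefore $y\lambda({\uparrow})+\lambda(J_{pv})+\eta(z)$.

By Lemma 2.6(a), some concatenation $\ell_*$ of basic loops changes every other counter in layer 1. Repeating it fixes their signs. So there is a function $\theta$ such that, for every walk $x$ with configuration $\kappa$,
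$$P_1(\ell_*^Nx)=\theta(\kappa)\qquad\text{whenever }N\text{ is sufficiently large relative to }|x|.\tag{3}$$
For fixed height and vertex, $\theta$ is determined by finitely many linear inequalities in $z$.

**Step 2: A second-layer counter that cannot be pumped is unchanged by $h(\gamma)$.**

Let $c$ be a counter in layer 2. Give a symbol $\sigma$ read in configuration $\kappa$ the weight $\delta_c(\theta(\kappa),\sigma)$, and let $\mathrm{wt}_c(x)$ be the total weight of a walk $x$. This is a homomorphism on loops.

For $i=0,\dots,4$, let $\mathcal L_i$ be the monoid of loops that consist only of edges and can be read from home in phase $i$, excluding ticks when $i=4$. Call $c$ *balanced* if $\mathrm{wt}_c$ vanishes on every $\mathcal L_i$. We claim that
$$\text{if }c\text{ is balanced, then }\mathrm{wt}_c(h(\gamma))=0\text{ for all }\gamma\in\Gamma.\tag{4}$$

All steps in the proof of (4) are at height $0$. Free steps lead from any place to any other, and every loop of free edges belongs to $\mathcal L_3$. So all walks of free edges ending at a place $\xi$ have the same weight $\Phi(\xi)$, as we see by appending a common path home.

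Define the *reduced weight* of a step from $\xi$ to $\xi'$ to be its weight minus $(\Phi(\xi')-\Phi(\xi))$. Free steps have reduced weight zero, and the reduced weight of a loop equals its weight.

Every honest step can be completed by free steps to a loop in some $\mathcal L_i$:

- for a tick, use $\mathcal L_0$, moving along the $z_1$-axis within $[-\beta,\beta]$;
- for $\mathsf{turn}$, use $\mathcal L_1$, whose free edges connect all places with $z_1=0$;
- for $\mathsf{enter}$ and $\mathsf{exit}$, use $\mathcal L_2$, whose free edges connect all places with $z_2=0$;
- for $\mathsf{div}$ and $\mathsf{mul}$, use $\mathcal L_3$.

Thus honest steps also have reduced weight zero.

For $n\ge0$, let $\Pi(n)$ be the reduced weight of the walk $\mathsf{slip}_+^n$. Since $\mathsf{slip}_+^n\mathsf{slip}_-^n\in\mathcal L_4$, slipping home from $\langle n\rangle$ has reduced weight $-\Pi(n)$. If $n\ge1$ and $f(n)$ is defined, we obtain another loop in $\mathcal L_4$ by slipping to $\langle n\rangle$, following the honest path of Lemma 4.2(a), and slipping home from $\langle f(n)\rangle$. Therefore
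$$\Pi(f(n))=\Pi(n).$$

On the other hand, $\Pi(n+1)-\Pi(n)$ is the weight of $\mathsf{slip}_+$ at $\langle n\rangle$ minus the weight there of the free edge with the same endpoints and vector. This depends only on the value of $\theta$ at height $0$ and place $\langle n\rangle$, which is constant for large $n$. So $\Pi$ is eventually affine.

Because $n_0$ does not halt, the orbits of $n_0$ and $n_\gamma$ tend to infinity, and $\Pi$ is constant on each. Hence the eventual slope of $\Pi$ is zero, and $\Pi(n_\gamma)=\Pi(n_0)$. The tick in $h(\gamma)$ is honest, so
$$\mathrm{wt}_c(h(\gamma))=\Pi(n_\gamma)-\Pi(n_0)=0.$$
This proves (4).

**Step 3: Choosing the preamble.**

Apply Lemma 2.6(a) to $\mathcal L_0\times\dots\times\mathcal L_4$. This gives loops $\ell_i\in\mathcal L_i$ such that $b_c=\sum_i\mathrm{wt}_c(\ell_i)$ is nonzero for every unbalanced $c$. With $\mu_i={\uparrow}^i\diamond{\downarrow}^i$, the string
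$$u=\ell_*^N\;\ell_0^t\;\mu_1\,\ell_1^t\;\mu_2\,\ell_2^t\;\mu_3\,\ell_3^t\;\mu_4\,\ell_4^t$$
belongs to $U$ for all $N$ and $t$.

Let $s$ be the number of counters of $P$, and let $\Delta$ be its largest absolute increment times $\max_\gamma|h(\gamma)|$. Given $M$, put $R=(M+1)\Delta$ and $T=s(2R+1)$.

First choose $N$ so large that (3) holds at every point of $uh(w)$ after $\ell_*^N$, for all $t\le T$ and $|w|\le M+1$. For each unbalanced $c$, the value $c(u)$ is then an affine function of $t\le T$ with slope $b_c$. By Lemma 2.6(b), choose $t\le T$ so that $|c(u)|>R$ for all these counters.

Now let $|w|\le M$, and let $x$ be a prefix of some $h(\gamma)$. After $uh(w)x$, the signs in layer 1 depend only on the configuration of $x$, by (3). The unbalanced counters have the same signs as after $u$. By (4), each balanced counter has the value $c(u)+\mathrm{wt}_c(x)$. Therefore
$$P_2(uh(w)x)\text{ does not depend on }w,\text{ for }|w|\le M.\tag{5}$$

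**Step 4: Removing two layers.**

For each counter $c$ of $P$ in a layer $j\ge3$, and each integer $d$ with $|d|\le\Delta$, define $c_d(w)=c(uh(w))+d$.

We claim that for $2\le j\le k+2$, $|w|\le M$, and $x$ as above, $P_j(uh(w)x)$ is determined by $x$ and the signs of the $c_d(w)$ with $c$ in layers $3,\dots,j$. For $j=2$, this is (5). For $c$ in layer $j>2$, the claim for $j-1$ shows that the change $c(uh(w)x)-c(uh(w))$ is determined by $x$ and the signs from lower layers. This change has absolute value at most $\Delta$, so the signs of the $c_d(w)$ determine the sign of $c(uh(w)x)$. The claim follows.

Taking $x=h(\gamma)$ shows that $c_d(w\gamma)-c_d(w)$ is determined by $\gamma$ and the signs from lower layers. So on strings of length at most $M$, the $c_d$ are the counters of a depth-$k$ cascade over $\Gamma$, with $c_d$ in layer $j-2$. Taking $x=\epsilon$ shows that its signs determine $P_{k+2}(uh(w))$, and hence $F(w\gamma_0)$.

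This cascade has at most $s(2\Delta+1)$ counters, with increments bounded by $\Delta$. Neither bound depends on $M$. By Lemma 2.7, $w\mapsto F(w\gamma_0)$ is $k$-observable. Since $\gamma_0$ was arbitrary, Lemma 2.4 gives $\mathrm{dp}(F)\le k$. ∎
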